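# Strong approximation in $L^p$ of the empirical process of an arbitrary copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbb C_n$ be the empirical copula of an i.i.d. sample with continuous margins and copula $\mathbb C$, in any dimension. With no smoothness assumption, we approximate $n(\mathbb C_n-\mathbb C)$ by a single Gaussian process with independent increments. The error is almost surely $o(\sqrt n)$, in $L^p$ for every $p<\infty$ and at Lebesgue-almost every point. The usual Kiefer-type process does not achieve this. Its $L^2$ error is $o(\sqrt{n\log\log n})$, and no better rate holds for all continuously differentiable bivariate copulas. We also show that the distances from $\sqrt n(\mathbb C_n-\mathbb C)$ to the Gaussian laws on $L^2$ are square summable over geometric blocks of sample sizes, with a bound depending only on the dimension. Bivariate examples show that square summability cannot be improved.

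*AMS Subject Classifications:* 60F17; 62G30; 62H05

*Keywords:* Empirical copula; strong approximation; quantitative differentiation; integral test.

## 1 Notations and Definitions

Consider an i.i.d. sequence in $\mathbb R^d$, $d\ge2$, with continuous margins and copula $\mathbb C$. Since only ranks matter, we take the observations $\mathbf U_i=(U_{1i},\dots,U_{di})$ to have distribution function $\mathbb C$, and write $\mathbf U=(U_1,\dots,U_d)$ for a generic one. Distribution functions are regarded as functions on the whole space.

Let $\tilde{\mathbb C}_n$ be the empirical distribution function of $\mathbf U_1,\dots,\mathbf U_n$, with margins $G_{jn}$. Put $G_{jn}^-(t)=\inf\{s\in[0,1]:G_{jn}(s)\ge t\}$ for $t\in[0,1]$, and $G_{jn}^-(t)=t$ otherwise. The empirical copula and its process are
$$\mathbb C_n(\mathbf u)=\tilde{\mathbb C}_n\big(G_{1n}^-(u_1),\dots,G_{dn}^-(u_d)\big),\qquad \mathbb G_n=\sqrt n(\mathbb C_n-\mathbb C).$$
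We also use
$$\alpha_n=\sqrt n(\tilde{\mathbb C}_n-\mathbb C),\qquad \alpha_{jn}(t)=\alpha_n(1,\dots,t,\dots,1),\qquad \beta_{jn}(t)=\sqrt n\,(G_{jn}^-(t)-t).$$
Throughout, $|\mathbf x|=\max_j|x_j|$, $\mathbf e_j$ is the $j$th unit vector, and $\|\cdot\|_p$ is the $L^p$ norm for Lebesgue measure on the unit cube. "Almost every $\mathbf u$" refers to this measure. Constants $c_d$ depend only on $d$.

Let $\mathbb K$ be a Kiefer process, that is, a continuous centred Gaussian process with covariance $(n\wedge m)\{\mathbb C(\mathbf u\wedge\mathbf v)-\mathbb C(\mathbf u)\mathbb C(\mathbf v)\}$. Put $\mathbb K^{(j)}(t,n)=\mathbb K((1,\dots,t,\dots,1),n)$. Copulas are Lipschitz, so
$$\mathbb K^*(\mathbf u,n)=\mathbb K(\mathbf u,n)-\sum_{j=1}^d\partial_j\mathbb C(\mathbf u)\,\mathbb K^{(j)}(u_j,n)$$
is always defined for almost every $\mathbf u$.

Bouzebda and Zari (2008) approximate $\sqrt n\,\mathbb G_n$ by $\mathbb K^*$ almost surely and uniformly, at a polynomial rate, when $\mathbb C$ is twice continuously differentiable. The almost sure linearization of Stute (1984) was extended by Segers (2012) to second derivatives that may be unbounded near the boundary. Weak convergence needs less. Continuous first derivatives suffice in the uniform norm (Fermanian *et al.* (2004), Segers (2012)), and almost everywhere continuous ones suffice in $L^p$ (Bücher *et al.* (2014)).

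We ask what remains of the approximation by a single Gaussian process when nothing is assumed about $\mathbb C$, and whether $\mathbb K^*$ is then still the right process.

The answer parallels the theory of sums with only two moments. There, the rate $o(\sqrt{n\log\log n})$ of Strassen (1964) is optimal for Brownian motion (Major (1976)). It improves to $o(\sqrt n)$ if the Gaussian summands are given truncated variances (Major (1979)). For copulas, the role of truncation is played by differencing at the scale $n^{-1/2}$, the spacing used by Rémillard and Scaillet (2009) to estimate $\partial_j\mathbb C$.

For $k\ge0$, let $\mathcal N_k=\{n:4^k\le n<4^{k+1}\}$, and write $k(n)=k$ for $n\in\mathcal N_k$. Set
$$p_{k,j}(\mathbf u)=\frac{\mathbb C(\mathbf u+2^{-k}\mathbf e_j)-\mathbb C(\mathbf u-2^{-k}\mathbf e_j)}{2\cdot2^{-k}}\in[0,1],\qquad \mathbf p_k=(p_{k,1},\dots,p_{k,d}),$$
$$\Gamma(\mathbf u,n)=\mathbb K(\mathbf u,n)-\sum_{j=1}^d\sum_{i=1}^np_{k(i),j}(\mathbf u)\big\{\mathbb K^{(j)}(u_j,i)-\mathbb K^{(j)}(u_j,i-1)\big\}.\tag{1}$$
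The process $\Gamma$ is centred Gaussian and continuous in $\mathbf u$. Its increments in $n$ are independent but in general not stationary.

Section 2 states the theorems. Section 3 applies them to smoothed empirical copulas and to an integral test. Section 4 discusses their scope, and Section 5 contains the proofs.

## 2 Results

**Theorem 2.1** *Let $\mathbb C$ be any copula. The sample and $\mathbb K$ can be defined on one probability space so that the errors*
$$e_k(\mathbf u)=\max_{n\in\mathcal N_k}\big|\mathbb G_n(\mathbf u)-n^{-1/2}\Gamma(\mathbf u,n)\big|$$
*satisfy*
$$\sum_{k\ge0}\|e_k\|_p^p<\infty\quad\text{a.s., for every }2\le p<\infty.\tag{2}$$
*In particular, almost surely, $\sqrt n\,\mathbb G_n-\Gamma(\cdot,n)=o(\sqrt n)$ in $L^p$ for every $p<\infty$, and at almost every point. Moreover, for almost every $\mathbf u$,*
$$\mathbb G_n(\mathbf u)^2-n^{-1}\Gamma(\mathbf u,n)^2\to0\quad\text{a.s.}\tag{3}$$

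Our lower bounds use the class $\mathcal F$ of bivariate copulas
$$\mathbb C(u,v)=uv+F(u)\,v(1-v),\qquad F(u)=\int_0^uf,\tag{4}$$
where $f$ is continuous, $|f|\le1/2$ and $\int_0^1f=0$. These copulas are continuously differentiable on the closed square. Their density $1+f(u)(1-2v)$ is continuous and lies between $1/2$ and $3/2$.

The next theorem shows that $\Gamma$ cannot be replaced by $\mathbb K^*$, or by any other Gaussian random walk.

**Theorem 2.2** *(i) For every copula, on the space of Theorem 2.1,*
$$\|\sqrt n\,\mathbb G_n-\mathbb K^*(\cdot,n)\|_2=o\big(\sqrt{n\log\log n}\big)\quad\text{a.s.}$$

*(ii) For every positive sequence $\eta_n\to0$ there is a copula in $\mathcal F$ with the following property. If $S_n$ are the partial sums of i.i.d. Gaussian elements of $L^2$, defined jointly with the sample in any way, then*
$$\limsup_{n\to\infty}\frac{\|\sqrt n\,\mathbb G_n-S_n\|_2}{\eta_n\sqrt{n\log\log n}}=\infty\quad\text{a.s.}$$

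To measure how far $\mathbb G_n$ is from being Gaussian, put
$$\mathcal W_n(\mathbb C)=\inf\big(\mathbb E\|\mathbb G_n-Z\|_2^2\big)^{1/2}.$$
The infimum is over all Gaussian elements $Z$ of $L^2$, with any mean and covariance, and over all couplings.

**Theorem 2.3** *(i) For every copula,*
$$\sum_{k\ge0}\max_{n\in\mathcal N_k}\mathcal W_n(\mathbb C)^2\le c_d.$$

*(ii) Conversely, let $\varepsilon_k\ge0$ satisfy $\sum\varepsilon_k^2<\infty$. There are a copula in $\mathcal F$ and $\tau>0$ such that, for all large $k$ and all $n\in\mathcal N_k$,*
$$\mathcal W_n(\mathbb C)\ge\varepsilon_k\qquad\text{and}\qquad\mathbb P(\|\mathbb G_n-Z\|_2\ge\varepsilon_k)\ge\tau$$
*for every Gaussian $Z$ and every coupling.*

Thus, whatever the copula, at most $c_d\varepsilon^{-2}$ blocks contain a sample size with $\mathcal W_n>\varepsilon$. By (ii), these blocks may occur arbitrarily late, and the exponent $2$ cannot be lowered. Part (i) is an analogue of the series that Friedman *et al.* (1966) obtained for sums with two moments.

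## 3 Applications

### 3.1 Smoothed empirical copula process

Let $\kappa$ be an integrable, compactly supported kernel on $\mathbb R^d$ with $\int\kappa=1$ and $\int\mathbf z\,\kappa(\mathbf z)\,d\mathbf z=0$. Put
$$\widehat{\mathbb C}_n(\mathbf u)=\int\mathbb C_n(\mathbf u-h_n\mathbf z)\kappa(\mathbf z)\,d\mathbf z,\qquad\widehat{\mathbb G}_n=\sqrt n(\widehat{\mathbb C}_n-\mathbb C).$$
For bandwidths of order $n^{-1/2}$, the Lipschitz property bounds the normalized smoothing bias only by a constant. Nevertheless, no smoothness is needed.

**Corollary 3.1** *If $h_n=O(n^{-1/2})$, then Theorem 2.1 holds for every copula with $\widehat{\mathbb G}_n$ in place of $\mathbb G_n$.*

### 3.2 A refinement of the L.I.L.

Put $s_n^2(\mathbf u)=\operatorname{Var}\Gamma(\mathbf u,n)$ and $\sigma^2(\mathbf u)=\operatorname{Var}\mathbb K^*(\mathbf u,1)$. The precision of (3) is what is needed to transfer Kolmogorov's test. Feller (1946) similarly used truncated variances for sums.

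**Corollary 3.2** *Let $\mathbb C$ be any copula. For almost every $\mathbf u$ with $\sigma(\mathbf u)>0$, and every positive nondecreasing sequence $\phi_n\to\infty$, the probability*
$$\mathbb P\big(n|\mathbb C_n(\mathbf u)-\mathbb C(\mathbf u)|>s_n(\mathbf u)\phi_n\ \text{infinitely often}\big)$$
*is $0$ if $\sum_n n^{-1}\phi_ne^{-\phi_n^2/2}$ converges, and $1$ if it diverges.*

## 4 Concluding remarks

1. Theorem 2.1 does not hold in the uniform norm. Take $\mathbb C(u,v)=\frac12\{uv+\min(u,v)\}$ and $0<t<1$. Then $\mathbb G_n(t,t)$ converges in law to
$$B-\tfrac{2t+1}4(B_1+B_2)-\tfrac14|B_1-B_2|,$$
where $(B,B_1,B_2)$ is the Gaussian limit of $(\alpha_n(t,t),\alpha_{1n}(t),\alpha_{2n}(t))$. By symmetry, the nondegenerate variable $B_1-B_2$ is independent of $(B,B_1+B_2)$. The limit therefore has a nonzero third cumulant. So the exceptional null set can carry half the mass of $\mathbb C$.

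2. Apply Theorem 2.3(ii) to sequences supported on sparse sets of indices. It follows that the $L^2$ error $o(\sqrt n)$ cannot be replaced by any smaller rate valid for all bivariate copulas, whichever Gaussian process is used. It also follows that $\sup_{\mathbb C\in\mathcal F}\mathcal W_n(\mathbb C)$ does not tend to zero.

3. The proof of Theorem 2.2(i) shows that $\mathbb K^*$ does achieve $o(\sqrt n)$ in $L^2$ when $\|p_{k,j}-\partial_j\mathbb C\|_2=o((\log k)^{-1/2})$ for all $j$. We do not know whether this condition is necessary.

## 5 Proofs

We use four known results.

**Fact 1** (Massart (1990)). $\mathbb P(\sup_t|\alpha_{jn}(t)|>x)\le2e^{-2x^2}$ for $x>0$.

**Fact 2** (Csörgő and Horváth (1988)). For any $\mathbb C$, the sample and $\mathbb K$ can be defined jointly so that, almost surely,
$$\sup_{\mathbf u}|\sqrt n\,\alpha_n(\mathbf u)-\mathbb K(\mathbf u,n)|=O\big(n^{1/2-1/(4d)}(\log n)^{3/2}\big).$$

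**Fact 3** (Eldan *et al.* (2020), Theorem 1). Let $X_i$ be i.i.d. centred vectors in $\mathbb R^m$ with Euclidean norm at most $b$. Then $n^{-1/2}\sum_{i\le n}X_i$ can be coupled with a centred Gaussian vector of the same covariance, with mean squared Euclidean distance at most $b^2m(32+2\log_2n)/n$.

**Fact 4** (Kolmogorov's test; see Itô and McKean (1965)). Let $W$ be a Brownian motion and let $\phi$ be continuous, positive and nondecreasing. The probability that $|W(t)|>\sqrt t\,\phi(t)$ for arbitrarily large $t$ is $0$ or $1$, according as $\int^\infty t^{-1}\phi(t) e^{-\phi(t)^2/2}\,dt$ converges or diverges.

### 5.1 Three lemmas

The first lemma is a weighted form of the one-dimensional square function estimate of Dorronsoro (1985) and Jones (1989). We include a proof. In this subsection $r=2^{-k}$.

**Lemma 5.1** *Let $f$ be locally absolutely continuous on $\mathbb R$ with $f'\in L^2(\mathbb R)$. Put $D_kf(t)=\{f(t+r)-f(t-r)\}/(2r)$ and*
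$$b_kf(t)=\sup_{x\in\mathbb R}\frac{|f(t+x)-f(t)-xD_kf(t)|}{r(1+|x|/r)^3}.$$
*Then $\sum_{k\ge0}\|b_kf\|^2\le c\|f'\|^2$, where $\|\cdot\|$ is the norm of $L^2(\mathbb R)$ and $c$ is absolute.*

*Proof.* For smooth $g$, let $g^*(t)=\sup_y|g(t+y)|/(1+|y|/r)$. On an interval $J$ of length $r$,
$$\sup_Jg^2\le r^{-1}\int_Jg^2+2\int_J|gg'|.$$
Apply this to $J=t+[mr,(m+1)r]$, sum over $m\in\mathbb Z$ with weights $(1+|m|)^{-2}$, and integrate in $t$. This gives
$$\|g^*\|^2\le c\big(\|g\|^2+r\|g\|\,\|g'\|\big).\tag{5}$$

For $l\in\mathbb Z$, let $f_l'$ be the part of $f'$ with Fourier spectrum in $\{2^l\le|\xi|<2^{l+1}\}$, and let $f_l$ be its primitive in $L^2(\mathbb R)$. With $a_l=\|f_l'\|$, we have $\sum a_l^2=\|f'\|^2$ and
$$\|f_l\|\le2^{-l}a_l,\qquad\|f_l''\|\le2^{l+1}a_l,\qquad\|f_l'''\|\le4^{l+1}a_l.$$
Every increment of $f$ is the sum of the corresponding increments of the $f_l$. Hence $b_kf\le\sum_lb_kf_l$.

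For $l\ge k$, bounding each term of the numerator separately gives $b_kf_l\le3f_l^*/r$. By (5), $\|b_kf_l\|\le c\,2^{(k-l)/2}a_l$.

For $l<k$, Taylor's formula gives
$$|f_l(t+x)-f_l(t)-xf_l'(t)|\le\tfrac12x^2(1+|x|/r)\,(f_l'')^*(t).$$
Taking $x=\pm r$ yields $|D_kf_l-f_l'|\le r(f_l'')^*$. Therefore $b_kf_l\le r(f_l'')^*$, and (5) gives $\|b_kf_l\|\le c\,2^{l-k}a_l$.

Altogether $\|b_kf\|\le c\sum_l2^{-|k-l|/2}a_l$. Young's inequality for convolutions on $\mathbb Z$ completes the proof. $\square$

To take a maximum over sample sizes, we need a supremum over displacements in $\mathbb R^d$. Dorronsoro's theorem in several variables controls only averages. The next lemma obtains the supremum by using that $\mathbb C$ is a distribution function.

**Lemma 5.2** *Put*
$$\gamma_k(\mathbf u)=\sup_{\mathbf x\in\mathbb R^d}\frac{|\mathbb C(\mathbf u+\mathbf x)-\mathbb C(\mathbf u)-\mathbf p_k(\mathbf u)\cdot\mathbf x|}{r(1+|\mathbf x|/r)^3}.$$
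*For every copula,*
$$\gamma_k\le d,\qquad|p_{k+1,j}-p_{k,j}|\le7\gamma_k,\qquad\sum_{k\ge0}\|\gamma_k\|_2^2\le c_d.$$

*Proof.* The difference quotients of $\mathbb C$ in each variable lie in $[0,1]$. So the numerator is at most $d|\mathbf x|$, which gives the first bound. The second follows by taking $\mathbf x=\pm r\mathbf e_j/2$.

For the third, put $m_{ij}(\mathbf u,\rho)=\mathbb P(|U_i-u_i|\le\rho,\ |U_j-u_j|\le\rho)$. Move from $\mathbf u$ to $\mathbf u+\mathbf x$ one coordinate at a time. Up to sign, the $j$th increment of $\mathbb C$ is the probability of the following event: $U_j$ lies between $u_j$ and $u_j+x_j$, $U_i\le u_i+x_i$ for $i<j$, and $U_i\le u_i$ for $i>j$.

Replacing $u_i+x_i$ by $u_i$ for all $i<j$ changes this probability by at most $\sum_{i<j}m_{ij}(\mathbf u,|\mathbf x|)$. Hence
$$\Big|\mathbb C(\mathbf u+\mathbf x)-\mathbb C(\mathbf u)-\sum_j\{\mathbb C(\mathbf u+x_j\mathbf e_j)-\mathbb C(\mathbf u)\}\Big|\le\sum_{i<j}m_{ij}(\mathbf u,|\mathbf x|).$$
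Let $f_j$ be the section of $\mathbb C$ through $\mathbf u$ in the $j$th variable. Then
$$\gamma_k(\mathbf u)\le\sum_jb_kf_j(u_j)+\sum_{i<j}\sup_{\rho>0}\frac{m_{ij}(\mathbf u,\rho)}{r(1+\rho/r)^3}.\tag{6}$$
We have $0\le f_j'\le\mathbb 1_{[0,1]}$. By Lemma 5.1 and Fubini's theorem, the squared norms of the first sum in (6) add up over $k$ to at most $c_d$.

For the second sum, $m_{ij}\le2\rho$ because the margins are uniform, and $\int m_{ij}\,d\mathbf u\le4\rho^2$ by Fubini's theorem. So $\|m_{ij}(\cdot,\rho)\|_2^2\le8\rho^3$. Splitting the range of $\rho$ dyadically, the squared norm of each supremum in (6) is at most
$$64\,r^{-2}\sum_{s\ge0}2^{-6s}\|m_{ij}(\cdot,2^sr)\|_2^2\le c\,r.$$
This is summable over $k$. $\square$

Fix $L\ge1$. Put $A_n=\max_j\sup_t|\alpha_{jn}(t)|$ and $\omega_n(h)=\sup_{|\mathbf v-\mathbf w|\le h}|\alpha_n(\mathbf v)-\alpha_n(\mathbf w)|$. Define
$$M_k=\max_{n\in\mathcal N_k}A_n,\qquad R_k=\max_{n\in\mathcal N_k}\big\{\omega_n\big(r(L+A_n)\big)+n^{-1/2}\big\},$$
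$$\mathbb L_n(\mathbf u)=\alpha_n(\mathbf u)-\sum_jp_{k(n),j}(\mathbf u)\,\alpha_{jn}(u_j).$$

**Lemma 5.3** *Almost surely, for all $k$, $n\in\mathcal N_k$, $\mathbf u\in[0,1]^d$ and $|\mathbf y|\le Lr$,*
$$\big|\sqrt n\{\mathbb C_n(\mathbf u+\mathbf y)-\mathbb C(\mathbf u)-\mathbf p_k(\mathbf u)\cdot\mathbf y\}-\mathbb L_n(\mathbf u)\big|\le2(1+L+M_k)^3\gamma_k(\mathbf u)+(d+1)R_k.\tag{7}$$
*For every $q\geq1$, $\mathbb EM_k^q\le c_{d,q}$. Also $\mathbb ER_k^2\le c_{d,L}\,4^{-k/3}$. These constants do not depend on $\mathbb C$ or $k$.*

*Proof.* Put $x_j=G_{jn}^-(u_j+y_j)-u_j$. Since $\sup|\beta_{jn}|=\sup|\alpha_{jn}|$, we have $|\mathbf x|\le r(L+A_n)$. The first term inside the absolute value in (7) equals
$$\alpha_n(\mathbf u+\mathbf x)+\sum_jp_{k,j}(\mathbf u)\beta_{jn}(u_j+y_j)+\sqrt n\{\mathbb C(\mathbf u+\mathbf x)-\mathbb C(\mathbf u)-\mathbf p_k(\mathbf u)\cdot\mathbf x\}.$$
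For $t\in[0,1]$ we have $|G_{jn}(G_{jn}^-(t))-t|\le1/n$, and hence
$$|\beta_{jn}(t)+\alpha_{jn}(G_{jn}^-(t))|\le n^{-1/2}.\tag{8}$$
Outside $[0,1]$ both terms in (8) vanish. Now (7) follows from the definitions of $\omega_n$ and $\gamma_k$, since $r\sqrt n<2$.

The sequence $\sqrt nA_n$ is a submartingale. Doob's inequality and Fact 1 therefore bound the moments of $M_k$.

By Fact 1, $M_k\le k+1$ outside an event of probability at most $6d\,4^ke^{-2(k+1)^2}$. Put $h=r(L+k+1)$. Consider points $\mathbf v,\mathbf w$ of the grid of mesh $1/n$ in the cube with $|\mathbf v-\mathbf w|\le h+2/n$. The variable $\mathbb 1\{\mathbf U\le\mathbf v\}-\mathbb 1\{\mathbf U\le\mathbf w\}$ has variance at most $d(h+2/n)$. Bernstein's inequality gives
$$\mathbb P\big(|\alpha_n(\mathbf v)-\alpha_n(\mathbf w)|>2^{-k/3}\big)\le2\exp\{-c\,2^{k/3}/(k+1)\},$$
with $c>0$ depending only on $d$ and $L$.

Take a union bound over the at most $(n+1)^{2d}$ pairs and over $n\in\mathcal N_k$. By monotonicity of $\tilde{\mathbb C}_n$ and $\mathbb C$, passing from grid points to arbitrary points costs at most $2dn^{-1/2}$. Thus $R_k\le c_d2^{-k/3}$ outside an event whose probability decreases faster than every power of $2^{-k}$, uniformly in $\mathbb C$. Since $R_k\le5\cdot2^k$ always, the bound on $\mathbb ER_k^2$ follows. $\square$

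### 5.2 Proof of Theorem 2.1

Work on the space of Fact 2, and put
$$\mathbb K^\circ(\mathbf u,n)=\mathbb K(\mathbf u,n)-\sum_jp_{k(n),j}(\mathbf u)\,\mathbb K^{(j)}(u_j,n).$$
Lemma 5.3 gives $\sum_k\mathbb E(2^{k/4}R_k)^2<\infty$, so $R_k=O(2^{-k/4})$ a.s. Together with Fact 2, this shows that
$$\zeta_k:=(d+1)R_k+\max_{n\in\mathcal N_k}\sup_{\mathbf u}\big|\mathbb L_n(\mathbf u)-n^{-1/2}\mathbb K^\circ(\mathbf u,n)\big|=O(2^{-k/(3d)})\quad\text{a.s.}$$

For $n\in\mathcal N_k$, summation by parts in (1) gives
$$\Gamma(\mathbf u,n)-\mathbb K^\circ(\mathbf u,n)=\sum_j\sum_{l<k}(p_{l+1,j}-p_{l,j})(\mathbf u)\,\mathbb K^{(j)}(u_j,4^{l+1}-1).$$
The variables $\Lambda_l=2^{-l}\max_j\sup_t|\mathbb K^{(j)}(t,4^{l+1}-1)|$ have moments of every order bounded uniformly in $l$. Put
$$\bar\gamma_k^2=\sum_{l\le k}2^{l-k}\gamma_l^2,\qquad\Xi_k=2(1+L+M_k)^3+7d\Big(\sum_{l<k}2^{l-k}\Lambda_l^2\Big)^{1/2}.$$
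By Lemma 5.2, $n^{-1/2}|\Gamma-\mathbb K^\circ|\le7d\sum_{l<k}2^{l-k}\gamma_l\Lambda_l$. Apply the Cauchy–Schwarz inequality to this sum, and use (7) with $\mathbf y=0$. We obtain
$$e_k(\mathbf u)\le\bar\gamma_k(\mathbf u)\,\Xi_k+\zeta_k.\tag{9}$$
Here $\bar\gamma_k$ is deterministic, $\bar\gamma_k\le\sqrt2\,d$ and $\sum_k\|\bar\gamma_k\|_2^2\le c_d$. Also $\sup_k\mathbb E\,\Xi_k^q<\infty$ for every $q$.

For $p\ge2$, it follows that
$$\mathbb E\sum_k\|\bar\gamma_k\|_p^p\,\Xi_k^p\le(\sqrt2\,d)^{p-2}\,\sup_k\mathbb E\,\Xi_k^p\,\sum_k\|\bar\gamma_k\|_2^2<\infty.$$
This proves (2). Convergence in $L^p$ and almost everywhere follow from (2).

To prove (3), fix $\mathbf u$ with $\sum_k\bar\gamma_k(\mathbf u)^2<\infty$, which holds for almost every $\mathbf u$. Put $\Theta_k=1+2^{-k}\max_{n\in\mathcal N_k}|\Gamma(\mathbf u,n)|$. The sequence $\Gamma(\mathbf u,n)$ is a Gaussian martingale with variance at most $c_dn$. By Doob's inequality, $\Theta_k$ has uniformly bounded moments.

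Hence $\sum_k\bar\gamma_k(\mathbf u)^2\,\mathbb E(\Xi_k^2\Theta_k^2)<\infty$, and $\Theta_k=O(k)$ a.s. By (9), $e_k(\mathbf u)\Theta_k\to0$ a.s. For $n\in\mathcal N_k$, the expression in (3) is bounded in absolute value by $e_k(\mathbf u)\{2\Theta_k+e_k(\mathbf u)\}$, which therefore tends to zero. $\square$

### 5.3 Proof of Theorem 2.2

*(i)* The proof above also gives $\|\sqrt n\,\mathbb G_n-\mathbb K^\circ(\cdot,n)\|_2=o(\sqrt n)$ a.s. Moreover,
$$\|\mathbb K^\circ(\cdot,n)-\mathbb K^*(\cdot,n)\|_2\le\sum_j\|p_{k(n),j}-\partial_j\mathbb C\|_2\,\sup_t|\mathbb K^{(j)}(t,n)|.$$
The norms on the right tend to zero by bounded convergence. The suprema are $O(\sqrt{n\log\log n})$ a.s., by the L.I.L. for the Kiefer process.

*(ii)* The idea is that $\mathbb K^*(\cdot,n)$ carries oscillations of $\nabla\mathbb C$ that are too fine to appear in $\mathbb G_n$.

Choose integers $m_l\ge16^l$ such that $\eta_n\le4^{-l}$ for $n\ge m_l$. By the L.I.L., we can choose integers $\nu_l\ge m_l$, with $\nu_{l+1}\ge2\nu_l$, such that a standard Gaussian random walk $W_n$ satisfies
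$$\mathbb P\big(|W_n|\ge\sqrt{n\log\log n}\ \text{ for some }n\in[m_l,\nu_l]\big)\ge1-2^{-l}.\tag{10}$$
In (4), take $f(u)=\sum_{l\ge1}a_l\cos(2\pi\nu_lu)$ with $a_l=2^{-l-1}$.

Suppose first that $S_1$ and $\mathbb K^*(\cdot,1)$ have different laws. Then, for some $g\in L^2$, the variables $\langle S_1,g\rangle$ and $\langle\mathbb K^*(\cdot,1),g\rangle$ differ in mean or in variance. By (i) and the L.I.L.,
$$\limsup_n\frac{|\langle\sqrt n\,\mathbb G_n,g\rangle|}{\sqrt{2n\log\log n}}=\big(\operatorname{Var}\langle\mathbb K^*(\cdot,1),g\rangle\big)^{1/2}\quad\text{a.s.}$$
This statement concerns only the sample, so it holds under every coupling. The corresponding upper limit for $\langle S_n,g\rangle$ is a different constant, possibly infinite. Hence $\limsup\|\sqrt n\,\mathbb G_n-S_n\|_2/\sqrt{n\log\log n}>0$ a.s., which suffices.

Suppose now that the two laws coincide. Put $T_l(g)=\iint g(u,v)\cos(2\pi\nu_lu)\,du\,dv$, so that $|T_l(g)|\le\|g\|_2$. If every $g(\cdot,v)$ has total variation at most $V$, integration by parts gives $|T_l(g)|\le V/(2\pi\nu_l)$. Both $\mathbb C_n$ and $\mathbb C$ are monotone in $u$ with values in $[0,1]$. Therefore
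$$|T_l(\sqrt n\,\mathbb G_n)|\le1\qquad\text{for all }n\le\nu_l.\tag{11}$$

On the other hand, $T_l(S_n)$ is a centred Gaussian random walk. Its steps have the same variance as $T_l(\psi)$, where
$$\begin{aligned}\psi(u,v)={}&\mathbb 1\{U_1\le u,\,U_2\le v\}-v\,\mathbb 1\{U_1\le u\}-\{u+F(u)(1-2v)\}\mathbb 1\{U_2\le v\}\\&-f(u)\,v(1-v)\,\mathbb 1\{U_1\le u\}.\end{aligned}$$
The first three terms have total variation at most $4$ in $u$. They contribute at most $1/\nu_l$ in absolute value to $T_l(\psi)$. Since $|\nu_m\pm\nu_l|\ge\nu_l/2$ for $m\ne l$, the last term contributes
$$-\frac16\int_{U_1}^1f(u)\cos(2\pi\nu_lu)\,du=-\frac{a_l}{12}(1-U_1)+\rho_l,\qquad|\rho_l|\le1/\nu_l.$$
So the standard deviation of a step is at least $a_l/(12\sqrt{12})-2/\nu_l$. This exceeds $a_l/50$ for large $l$.

By (10), (11) and the Borel–Cantelli lemma, almost surely, for every large $l$ there is $n\in[m_l,\nu_l]$ such that
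$$\|\sqrt n\,\mathbb G_n-S_n\|_2\ge\frac{a_l}{50}\sqrt{n\log\log n}-1.$$
At this $n$, the ratio in the theorem is at least $2^l/100-1$. $\square$

### 5.4 Proof of Theorem 2.3

*(i)* Divide the cube into $q^d$ equal cells. Apply Fact 3 to the centred vectors of cell indicators, with $m=q^d$ and $b^2=2$. Extend the resulting Gaussian vector to a process $B$ distributed as $\mathbb K(\cdot,1)$, whose increments over the cells are the coordinates of that vector.

At a grid point, $\alpha_n-B$ is a sum of at most $q^d$ coordinates of the coupling error. Rounding $\mathbf u$ down to the grid changes each of $\alpha_n(\mathbf u)$ and $B(\mathbf u)$ by a centred variable of variance at most $d/q$. With $q=\lceil n^{1/(2d+2)}\rceil$, we get
$$\sup_{\mathbf u}\mathbb E|\alpha_n(\mathbf u)-B(\mathbf u)|^2\le c_d\Big\{\frac{q^{2d}(1+\log n)}n+\frac1q\Big\}\le c_d\,n^{-1/(2d+2)}.$$
For $n\in\mathcal N_k$, take $Z(\mathbf u)=B(\mathbf u)-\sum_jp_{k,j}(\mathbf u)B(1,\dots,u_j,\dots,1)$. Lemma 5.3, with $L=1$ and $\mathbf y=0$, gives
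$$\mathcal W_n(\mathbb C)^2\le c_d\big\{\|\gamma_k\|_2^2+4^{-k/3}+4^{-k/(2d+2)}\big\}.$$
Sum over $k$ and apply Lemma 5.2.

*(ii)* We assign to each block its own interval, on which $f$ oscillates at frequency $2^k$.

*Construction.* By increasing the sequence, we may assume $\varepsilon_k\ge1/(k+1)$. Put $a_k=(\sum_{i\ge k}\varepsilon_i^2)^{1/8}$. Then
$$a_k\to0,\qquad a_k\ge(k+1)^{-1/4},\qquad\sum_k\varepsilon_k^2/a_k^4<\infty.$$
Let $\ell_k$ be the least multiple of $2^{-k}$ that is at least $\varepsilon_k^2/a_k^4$. Then $\sum\ell_k<\infty$, $\ell_k\ge(k+1)^{-2}$ for large $k$, and
$$a_k\sqrt{\ell_k}\,/\varepsilon_k\to\infty.\tag{12}$$
Choose $k_0\ge2$ such that $a_{k_0}\le1/2$ and $\sum_{k\ge k_0}\ell_k\le1/2$. Starting from $1/4$, lay consecutive intervals $I_k$ of lengths $\ell_k$, $k\ge k_0$. The endpoints of $I_k$ are multiples of $2^{-k}$, and the intervals converge to a point $u_0\in(1/4,3/4]$.

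Set $f(u)=a_k\sin(2\pi2^ku)$ on $I_k$, and $f=0$ elsewhere. This defines a copula in $\mathcal F$, with
$$F(u)=\frac{a_k}{2\pi2^k}\{1-\cos(2\pi2^ku)\},\qquad u\in I_k.$$

*Expansion of $\mathbb G_n$.* Let $n\in\mathcal N_k$, $\theta_n=2^k/\sqrt n\in(1/2,1]$ and $\delta(u)=n^{-1/2}\beta_{1n}(u)$. Write
$$\mathbb G_n(u,v)=\alpha_n\big(G_{1n}^-(u),G_{2n}^-(v)\big)+\sqrt n\big\{\mathbb C\big(G_{1n}^-(u),G_{2n}^-(v)\big)-\mathbb C(u,v)\big\},$$
and insert (4). For $u\in I_k$ we have $|F(u+\delta(u))|\le2^{-k}+|\delta(u)|$. Using (8) and the bound on $R_k$, we obtain, uniformly on $I_k\times[0,1]$,
$$\mathbb G_n(u,v)=H_n(u,v)+v(1-v)\sqrt n\{F(u+\delta(u))-F(u)\}+O_P(2^{-k/3}),\tag{13}$$
where $H_n(u,v)=\alpha_n(u,v)-v\alpha_{1n}(u)-u\alpha_{2n}(v)$.

Consider the functional
$$T_k(g)=\frac1{\ell_k}\int_0^1\!\!\int_{I_k}g(u,v)\cos(2\pi2^ku)\,du\,dv,\qquad|T_k(g)|\le\ell_k^{-1/2}\|g\|_2.$$
Over each period of the cosine, $H_n(\cdot,v)$ oscillates by $O_P(2^{-k/3})$, uniformly in the period and in $v$. Hence $T_k(H_n)=O_P(2^{-k/3})$.

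When both $u$ and $u+\delta(u)$ belong to $I_k$,
$$\sqrt n\{F(u+\delta(u))-F(u)\}=\frac{a_k}{2\pi\theta_n}\Big[\cos(2\pi2^ku)-\cos\big(2\pi2^ku+2\pi\theta_n\beta_{1n}(u)\big)\Big].$$
The remaining points of $I_k$ form a set of measure $O_P(2^{-k})$, on which both sides are $O_P(1)$. They contribute $O_P(2^{-k}/\ell_k)$ to $T_k$.

The uniform quantile process is asymptotically equicontinuous, so $\sup_{I_k}|\beta_{1n}-\beta_{1n}(u_0)|=o_P(1)$. The errors $2^{-k/3}$ and $2^{-k}/\ell_k$ are both $o(a_k)$. Integrating (13) therefore gives
$$\frac{T_k(\mathbb G_n)}{a_k}=\frac{1-\cos\big(2\pi\theta_n\beta_{1n}(u_0)\big)}{24\pi\theta_n}+o_P(1).\tag{14}$$

*Conclusion.* The variable $\beta_{1n}(u_0)$ has a nondegenerate normal limit. So every subsequence of (14) has a further subsequence converging in law to a bounded, nondegenerate variable. Such a variable is not a weak limit of normal variables, whereas $T_k(Z)$ is normal, possibly degenerate, for every Gaussian $Z$.

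Consequently there is $\tau>0$ such that, for all large $n$, all Gaussian $Z$ and all couplings,
$$\mathbb P\big(|T_k(\mathbb G_n)-T_k(Z)|>\tau a_k\big)\ge\tau.$$
On this event, $\|\mathbb G_n-Z\|_2\ge\tau a_k\sqrt{\ell_k}$. Both assertions now follow from (12). $\square$

### 5.5 Proof of Corollary 3.1

Choose $L$ such that $|h_n\mathbf z|\le L2^{-k(n)}$ for all $n$ and all $\mathbf z$ in the support of $\kappa$. Apply (7) with $\mathbf y=-h_n\mathbf z$ and integrate against $\kappa$. The term $\mathbf p_k\cdot\mathbf y$ integrates to zero. So $|\widehat{\mathbb G}_n-\mathbb L_n|$ is at most $\int|\kappa|$ times the right side of (7). The proof of Theorem 2.1 used no other property of $\mathbb G_n$. $\square$

### 5.6 Proof of Corollary 3.2

Fix $\mathbf u$ at which (3) holds, the partial derivatives of $\mathbb C$ exist, and $\sigma=\sigma(\mathbf u)>0$. Write $s_n=s_n(\mathbf u)$. Since $\mathbf p_k(\mathbf u)$ converges to the vector of partial derivatives, $s_{n+1}^2-s_n^2\to\sigma^2$. By (3),
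$$\frac{n\,\mathbb G_n(\mathbf u)^2}{s_n^2}-\frac{\Gamma(\mathbf u,n)^2}{s_n^2}\to0\quad\text{a.s.}\tag{15}$$
The sequence $\Gamma(\mathbf u,n)$ has the law of $W(s_n^2)$, where $W$ is a Brownian motion. On $[s_n^2,s_{n+1}^2]$, the oscillation of $W$ is almost surely $O(\sqrt{\log n})$. Hence the oscillation of $W(t)^2/t$ on this interval tends to zero a.s.

For large $t$, define $\phi(t)$ by linear interpolation of the values $\phi(s_n^2)=\phi_n$. The integral in Fact 4 converges if and only if the series in the corollary does. This remains true when $\phi$ is replaced by $(\phi^2\pm1)^{1/2}$.

If the series converges, Fact 4 shows that almost surely $\Gamma(\mathbf u,n)^2/s_n^2\le\phi_n^2-1$ for all large $n$. If it diverges, Fact 4 and the oscillation bound show that almost surely $\Gamma(\mathbf u,n)^2/s_n^2\ge\phi_n^2+1/2$ infinitely often. In both cases (15) gives the conclusion. $\square$
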